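# How Many Cells Does an Exploring Agent Need? A Tight Memory–Reward Law for Random Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised basis function adaptation relies on an agent spending most of its time in a small set of states. Barker and Ras showed that roughly $\sqrt S$ aggregation cells suffice to evaluate a policy in a random environment with $S$ states, provided exploration is sufficiently rare. We determine how far such savings extend to the problem of earning reward. For exploration rate $\epsilon=(\ln S)^{-p}$, with $p>1$, and any small $\eta>0$, we: (a) prove that no agent with $S^{1/p-\eta}$ bits of memory can stay concentrated on a small set, whatever its learning algorithm; (b) construct an asymptotically optimal policy on $S^{1/p+\eta}$ cells, and show that visit frequencies can select suitable cells; and (c) show that in the sparse-reward benchmark of Barker and Ras the best average reward attainable with $X$ cells is $\min(X^p,S)$, up to a factor $S^{o(1)}$. The square-root budget is therefore sufficient when $p>2$ and insufficient when $p<2$.

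## 1. Introduction

A reinforcement learning (RL) agent in a large environment cannot represent every state separately. Barker and Ras (2017) proposed giving detailed representations to frequently visited states. Their algorithm, PASA, builds a state aggregation by repeatedly halving its most visited cell. Their error bounds are useful when $h(\mathcal I,\pi)$, the proportion of time a policy $\pi$ spends in some small set $\mathcal I$, is close to one. For random environments they deduce that $S^{1/2+o(1)}$ cells suffice for policy evaluation. They also report experiments in which PASA improves the reward of $\epsilon$-greedy SARSA in random deterministic (GARNET) environments.

Their guarantee requires the noise to be sufficiently small as a function of $S$, and they expect that their cell budget can be reduced. A learning agent, however, must keep exploring. Each exploratory action can take it away from the states it knows, and knowing the way back costs memory.

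We determine this cost. In the GARNET environment of their experiments, with $\epsilon=(\ln S)^{-p}$ and a budget of $X=S^x$ cells or bits, the best average reward is

$$\min\big(X^{\max(p,1)},\,S\big)\cdot S^{o(1)}.$$

The upper bound on reward applies to every learning algorithm, supervised or not. It is attained by a stationary policy on a state aggregation.

### 1.1 Article overview

Section 2 describes the transition graph and constructs the policy. Sections 3.1 to 3.3 prove the memory lower bound (Theorem 6). Section 3.4 shows that the construction matches it (Theorem 8), and that the splitting rule of PASA can supply the required cells (Proposition 9). Section 3.5 applies these results to sparse rewards, to dense rewards and to the square-root budget. Two lemmas with standard proofs are deferred to the appendix.

### 1.2 Related works

Apart from Barker and Ras (2017), the closest results concern walks on graphs. Addario-Berry, Balle and Perarnau (2020) showed that the uncontrolled walk on our random graph has maximum stationary probability $S^{-1+o(1)}$. This corresponds to the zero-memory end of our trade-off. Azar et al. (1996) studied how far a controller can increase stationary probabilities when its memory is unrestricted.

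Finite-memory decision problems have been studied at least since Cover and Hellman (1970). Recent bounds concern the memory needed to cope with partial observability (Kutay, Eryilmaz and Shroff, 2026) or to distinguish between domains (Yamin et al., 2026). Our agent observes its state exactly, and needs memory to describe a single large environment. We know of no earlier result relating memory, exploration rate and reward in this model.

Several of our tools are borrowed. The construction is a fault-tolerant plan in the sense of Jensen, Veloso and Bryant (2004), and resembles the envelopes of Dean et al. (1995). Lemma 3 bounds a high moment by running logarithmically many walks, a device used by Bordenave, Caputo and Salez (2018). Lemma 5 is a form of presampling (Unruh, 2007; Coretti et al., 2018), proved by the decomposition of Göös et al. (2016). Dividing time into windows is standard in time–space lower bounds (Borodin and Cook, 1982; Dinur, 2020). The main new steps are the sharp escape estimate of Proposition 4 and the use of *predictability* to connect successive windows while the memory changes.

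### 1.3 Formal framework

There are $S$ states and a fixed number $A\ge2$ of actions. An *environment* $\omega$ is a table with one entry $(f(s,a),R(s,a))$ for each state-action pair, giving the next state and the reward. All of these variables are independent. Each $f(s,a)$ is uniform on the states. The rewards have a common law with mean $\bar R$ and finite support in $[0,R_{\max}]$. This law may depend on $S$.

**Definition 1.** An *agent with $B$ bits and exploration rate $\epsilon$* has a memory $M_t$ taking at most $2^B$ values. Its *configuration* is $z_t=(M_t,s_t)$. At time $t$ it draws an action $a_t$ from a distribution, determined by $(t,z_t)$, which gives every action probability at least $\epsilon/A$. It receives $R_t=R(s_t,a_t)$ and moves to $s_{t+1}=f(s_t,a_t)$. It then draws $M_{t+1}$ from a distribution determined by $(t,z_t,a_t,R_t,s_{t+1})$. These rules do not depend on $\omega$, but the law of $z_0$ may depend on $\omega$ arbitrarily.

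Computation is unrestricted, and the memory may be initialised by someone who knows the whole environment. The definition covers SARSA with PASA, as well as neural networks and replay buffers, when stored at finite precision.

A *policy on $X$ cells* partitions the states into at most $X$ intervals and assigns one action to each. Policies are always run $\epsilon$-greedily: each step is independently *exploratory* with probability $\epsilon$, in which case the action is uniform. A policy on $X$ cells is an agent with $X\lceil\log_2(SA)\rceil$ bits.

Throughout, $p>0$ and $0<x<1$ are fixed, and

$$\epsilon=(\ln S)^{-p},\qquad \bar p=\max(p,1).$$

We also use

$$m=\lceil\ln S\rceil,\qquad \tau=\lceil4m^2/\epsilon\rceil,\qquad q=(m+2)\tau,\qquad \lambda=e^4q^2/S.$$

Thus $m,\tau,q$ are polylogarithmic in $S$, and $\lambda=S^{-1+o(1)}$. We take $S$ sufficiently large. *With high probability* means with probability tending to one as $S\to\infty$.

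### 1.4 A motivating discussion

The following informal calculation explains the exponent when $p>1$.

1. After an exploratory step, returning to a good cycle takes about $\ln S$ steps. Protecting each of those steps against one further exploratory step multiplies the number of stored actions by about $\ln S$.
2. A budget $X$ therefore protects against $k\approx\ln X/\ln\ln S$ successive exploratory steps. The agent becomes lost at rate about $(\epsilon\ln S)^k\approx X^{1-p}$.
3. A lost agent wanders for about $S/X$ steps before meeting a state it knows.

The ratio of time spent lost to time spent on the cycle is then about $S/X^p$. The main difficulty is to rule out every other use of memory, including rewriting it continually while lost.

## 2. The layered policy

### 2.1 The transition graph

We view $f$ as a directed multigraph with one edge for each state-action pair. A set of states *spans* an edge if it contains both endpoints. Write $\Gamma_r(U)$ for the set of states reachable from $U$ in at most $r$ steps.

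**Lemma 2.** *There are integers $D=\Theta(\ln S)$ and $\ell=\Theta(\ln S)$, depending only on $S,A,x$, such that the following hold with high probability.*

1. *There is a unique closed strongly connected set $\mathcal G$. It has $\Omega(S)$ states, each reachable from every state in at most $D$ steps.*
2. *Every nonempty set $U$ with $|U|\le S^{(1+x)/2}$ spans fewer than $(1+1/\ell)|U|$ edges.*
3. *Every in-degree is at most $\ln S$.*

The proof is in Appendix A.1. Let $\mathcal E$ be the event that all three properties hold. We call the second property *sparsity*. It implies that a set of the permitted size which spans at least $|U|+j$ edges has at least $\ell j$ states.

Let $\rho^*$ be the greatest mean reward of a cycle in $\mathcal G$. An exploring agent eventually enters $\mathcal G$, so its long-run average reward is at most $\rho^*$, however much memory it has.

### 2.2 Details of the construction

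Assume $\mathcal E$ and put $n_0=D\lceil\ln\ln S\rceil$. Travelling repeatedly around an optimal cycle, some $n_0$ consecutive steps earn at least $n_0\rho^*$. Close this walk using at most $D$ further steps, and decompose it into simple cycles. Since rewards are nonnegative, one of these cycles, $C$, satisfies

$$|C|=O(\ln S\ln\ln S),\qquad \text{mean reward of }C\ \ge\ \frac{n_0}{n_0+D}\rho^*=(1-o(1))\rho^*. \tag{1}$$

The *homing policy* $\pi^*$ follows $C$ when on $C$, and otherwise takes the first step of a shortest path to $C$.

Let $W_0$ be the set of states of $C$. Let $W_{j+1}$ consist of all states on the $\pi^*$-paths from $\Gamma_1(W_j)$ to $C$. These sets are increasing and closed under $\pi^*$. Take $k$ to be the largest integer with $(2AD)^k\le S^x/\ln^3S$, so that

$$k=(x+o(1))\frac{\ln S}{\ln\ln S}.$$

The *layered policy* $\hat\pi$ agrees with $\pi^*$ on $W_k$ and takes action $1$ everywhere else.

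Each edge leaving $W_j$ contributes at most $D$ new states, so $|W_{j+1}|\le2AD|W_j|$. In the other direction, $W_{j+1}$ spans at least $|W_{j+1}|+|W_j|$ edges: every state contributes its $\pi^*$-edge, and every state of $W_j$ contributes at least one more. Sparsity therefore gives

$$\ell^j\le|W_j|\le|C|(2AD)^j\qquad(0\le j\le k). \tag{2}$$

In particular, $\hat\pi$ is a policy on $2|W_k|+1$ cells and needs fewer than $S^x$ bits.

## 3. Theoretical analysis

### 3.1 Dispersion among unfamiliar states

Our first lemma will be used for both bounds. Call a run of $\tau$ steps *clean* with respect to a set $V$ if its $\tau+1$ states are distinct and lie outside $V$.

**Lemma 3.** *Fix a set $V$, a state $y$, an agent, and a starting time and configuration. Suppose the entries at states outside $V$ are independent draws from their prior law. Run $m$ copies of the agent for $\tau$ steps in the same environment, using independent randomness. The probability that every run is clean and ends at $y$ is at most $2(q^2/S)^m$.*

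**Proof.** We may assume that the starting state $s$ is outside $V$ and differs from $y$. Perform the runs in turn, stopping as soon as one fails to be clean or to end at $y$. Reveal each entry when it is first used. At most $m\tau$ entries are revealed, all at states outside $V$.

Call a revelation a *coincidence* if its next state is $y$ or has already been visited. Each revelation is a coincidence with conditional probability at most $q/S$. The probability of at least $m$ coincidences is therefore at most $(q^2/S)^m$.

A successful run which reveals any entry contains a coincidence, because its last revelation leads either to $y$ or to the tail of an edge already revealed. Hence, if all runs succeed with fewer than $m$ coincidences, some run reveals nothing.

Consider a run which begins when fewer than $m$ coincidences have occurred. The revealed graph is connected, and every edge other than a coincidence introduced a new vertex. Its undirected cycle space over $\mathbb F_2$ thus has dimension less than $m$. The edge sets of simple paths from $s$ to $y$ lie in one coset of this space, so there are at most $2^m$ such paths.

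No action has probability greater than $1-\epsilon/2$. The run therefore follows a given path of length $\tau$ with probability at most $(1-\epsilon/2)^\tau\le e^{-2m^2}$. Summing over runs and paths gives at most $m2^me^{-2m^2}\le S^{-m}$. ∎

### 3.2 The rate of escape from a small set

The next result holds even for an agent with unlimited memory. It shows that the protection provided by the layers $W_j$ is essentially the best possible.

**Proposition 4.** *Suppose $p>1$ and $K=S^{x+o(1)}$. There is a deterministic $\kappa=S^{-(p-1)x-o(1)}$ with the following property. In every environment satisfying $\mathcal E$, for every set $W$ of at most $K$ states, an agent with exploration rate $\epsilon$ leaves $W$ within $\tau$ steps with probability at least $\kappa$, from any time and configuration.*

**Proof.** Let $\sigma$ be the number of steps until the agent is outside $W$, and put $\beta=1-\epsilon$. Define $u=1$ outside $W$. On $W$, let $u$ be the unique solution of the Bellman equation

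$$u(s)=\beta\min_a\Big((1-\epsilon)u(f(s,a))+\frac\epsilon A\sum_bu(f(s,b))\Big).$$

Then $u(s)=\mathrm E^\pi_s[\beta^\sigma]\in[0,1]$ for a minimising policy $\pi$. For any agent, $\beta^{t\wedge\sigma}u(s_{t\wedge\sigma})$ is a submartingale. Starting from $s$, this gives

$$\Pr(\sigma\le\tau)\ge u(s)-\beta^\tau.$$

Since $\beta^\tau\le e^{-4m^2}$, it is enough to bound $u(s)$ for $s\in W$.

A *block* consists of one arbitrary action followed by at most $\ell$ steps of $\pi$, with no step taken from outside $W$. Let $N_j$ be the set reachable from $s$ in at most $j$ blocks. Then $N_0=\{s\}$ and $|N_j|\le(A+1)K$, so sparsity applies to all subsets of $N_j$. We claim that

$$|N_{j+1}\setminus W|\le|N_j|/8\quad\Longrightarrow\quad|N_{j+1}|\ge\ell|N_j|/4. \tag{3}$$

Put $n=|N_j|$ and $V_{-1}=N_j$. For $0\le i\le\ell$, let $V_i$ consist of $N_j$ and the states reachable from it by a block with at most $i$ steps of $\pi$. If every $|V_i\setminus V_{i-1}|$ is at least $n/4$, the conclusion of (3) follows.

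Otherwise choose $i$ with $|V_i\setminus V_{i-1}|<n/4$. Each state of $N_j\cap W$ has at least two edges into $V_i$, and each other state of $V_{i-1}\cap W$ has at least one. The number of edges spanned by $V_i$ is therefore at least

$$|V_{i-1}|+n-2|V_i\setminus W|\ \ge\ |V_i|+n/2.$$

Sparsity gives $|V_i|\ge\ell n/2$, proving (3).

The sets cannot grow indefinitely. Let $j$ be the first index for which the hypothesis of (3) fails. Then $(\ell/4)^j\le|N_j|\le(A+1)K$, so $j\le(x+o(1))\ln S/\ln\ln S$. Moreover, more than $(\ell/4)^j/8$ distinct exit states can be reached in at most $j+1$ blocks.

Under $\pi$, the probability of a given block multiplied by its discount is at least $(\epsilon/A)(1-\epsilon)^{2\ell+1}\ge\epsilon/(2A)$, because $\epsilon\ell\to0$. Distinct exit states correspond to disjoint events. Hence

$$u(s)\ge\frac18\Big(\frac\ell4\Big)^j\Big(\frac\epsilon{2A}\Big)^{j+1}=\frac{\epsilon}{16A}\Big(\frac{\epsilon\ell}{8A}\Big)^j\ge S^{-(p-1)x-o(1)}.\qquad∎$$

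### 3.3 A lower bound for every agent

Memory need not take the form of a list of table entries. The following presampling lemma lets us treat it as one over a short period. A *partial table* $g$ specifies possible values for $|g|$ entries. We write $g\subseteq\omega$ if $\omega$ has those values.

**Lemma 5.** *Let $z$ be jointly distributed with $\omega$ and take at most $N$ values. Apart from an event of probability at most $S^{-2}$, the values of $(\omega,z)$ can be partitioned into pieces with the following properties.*

1. *Each piece determines $z$ and a partial table $g\subseteq\omega$ with $|g|\le q\ln(NS^2)$.*
2. *Suppose a procedure with independent randomness adaptively reads at most $n$ entries and returns a nonnegative number. Conditional on a piece, its expected output is at most $e^{n/q}$ times its expected output under the ideal law, in which $g$ is fixed and all other entries are independent draws from the prior.*

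The proof is in Appendix A.2.

**Theorem 6.** *The following hold uniformly over all agents with at most $S^x$ bits and exploration rate at least $\epsilon$, and over all times $t\ge S$.*

1. *The expected reward satisfies*
$$\mathrm E[R_t\mathbf 1_{\mathcal E}]\le(1+o(1))\bar R+R_{\max}S^{\bar px-1+o(1)}.$$
2. *If $\mathcal I$ is a set of at most $n$ states, chosen as any function of $\omega$, then*
$$\Pr(\mathcal E,\ s_t\in\mathcal I)\le(n+S^{\bar px})S^{-1+o(1)}.$$

**Proof.** We may assume $\bar px<1$. An agent satisfying Definition 1 also satisfies it for every smaller exploration rate, and $\mathcal E$ does not depend on $p$. The case $p\le1$ therefore follows from the case $p>1$ by letting $p$ decrease to one. Assume $p>1$.

Call a time $t\ge\tau$ *predictable* if the realised state $y=s_t$ satisfies

$$\Pr(s_t=y\mid\omega,z_{t-\tau})>2\lambda.$$

Let $w_t=\Pr(\mathcal E,\ t\text{ is predictable})$. We will obtain a recursion for $w_t$.

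Fix $t\ge0$ and apply Lemma 5 to $z_t$. Let $W$ be the set of states at which $g$ specifies an entry, taking $W=\emptyset$ on the exceptional event. Then $W$ is a function of $(\omega,z_t)$, and

$$|W|\le K:=q(S^x+3\ln S).$$

The agent's randomness from time $t$ onwards is independent of $(\omega,z_t)$. Let $\sigma=\min\{i\ge0:s_{t+i}\notin W\}$.

*Step 1: an unpredictable agent has probably left $W$.* If $\sigma>\tau$, then $s_{t+\tau}\in W$. Conditioning on $(\omega,z_t)$ gives

$$\Pr(\sigma>\tau,\ t+\tau\text{ is not predictable})\le2\lambda K. \tag{4}$$

*Step 2: an agent which leaves $W$ stays away.* When $\sigma\le2\tau$, let $\mathcal L$ be the event that $s_{t+\sigma},\dots,s_{t+3\tau}$ are distinct and outside $W$. Consider the ideal law. Until this condition is violated, every step from time $t+\sigma$ onwards reads a fresh entry, and causes a violation with probability at most $(K+3\tau)/S$. Lemma 5 gives

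$$\Pr(\sigma\le2\tau,\ \mathcal L^c)\le\frac{3e\tau(K+3\tau)}S+S^{-2}. \tag{5}$$

*Step 3: an agent which leaves $W$ becomes unpredictable.* Let $\mathcal F$ be generated by $\omega$ and $z_t,\dots,z_{t+2\tau}$, and put $V=W\cup\{s_t,\dots,s_{t+2\tau-1}\}$. For the run from $t+2\tau$ to $t+3\tau$, with cleanness defined by $V$, set

$$\varphi(y)=\Pr(\text{clean},\ s_{t+3\tau}=y\mid\mathcal F),\qquad \varphi'(y)=\Pr(\text{not clean},\ s_{t+3\tau}=y\mid\mathcal F).$$

By the Markov property, their sum is $\Pr(s_{t+3\tau}=y\mid\omega,z_{t+2\tau})$.

Consider the procedure which runs the agent for $2\tau$ steps and then runs $m$ independent continuations of length $\tau$. Conditional on a piece, $\mathrm E[\varphi(y)^m]$ is the probability that all continuations are clean and end at $y$. The procedure reads at most $q$ entries. Under the ideal law, its first $2\tau$ steps leave all entries at states outside $V$ fresh. Lemmas 3 and 5 bound this moment by $2e(q^2/S)^m$. Markov's inequality and a union bound now give

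$$\Pr\big(\max_y\varphi(y)>\lambda\big)\le2eS\,e^{-4m}+S^{-2}\le2S^{-2}.$$

If $\max_y\varphi(y)\le\lambda$, every $y$ with $\varphi(y)+\varphi'(y)>2\lambda$ has $\varphi(y)\le\varphi'(y)$. The conditional probability that $t+3\tau$ is predictable is then at most $2\sum_y\varphi'(y)$. The event $\{\sigma\le2\tau\}$ belongs to $\mathcal F$, and on it $\mathcal L$ implies that the run is clean. Thus

$$\Pr(\sigma\le2\tau,\ t+3\tau\text{ is predictable})\le2\Pr(\sigma\le2\tau,\ \mathcal L^c)+2S^{-2}. \tag{6}$$

*Step 4: the recursion.* The probabilities in (4), (5) and (6) have a common upper bound $\theta=S^{x-1+o(1)}$, independent of $t$ and of the agent. Applying Proposition 4 at time $t+\tau$ gives

$$\begin{aligned}
w_{t+3\tau}&\le\Pr(\mathcal E,\ \sigma>2\tau)+\theta\\
&\le(1-\kappa)\Pr(\mathcal E,\ \sigma>\tau)+\theta\\
&\le(1-\kappa)w_{t+\tau}+2\theta.
\end{aligned}$$

The resulting inequality does not involve $W$, so it can be iterated even though $W$ may change completely between windows. Since $(p-1)x<1$, for all $t\ge S$ we obtain

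$$w_t\le(1-\kappa)^{\lfloor(t-\tau)/(2\tau)\rfloor}+2\theta/\kappa\le S^{px-1+o(1)}. \tag{7}$$

*Step 5: the conclusions.* The probability that $s_t\in\mathcal I$ and $t$ is not predictable is at most $2\lambda n$. Together with (7), this proves the second assertion.

For the first, return to the window beginning at $t$, and let $\mathcal N$ be the event that $s_{t+\tau}\notin W\cup\{s_t,\dots,s_{t+\tau-1}\}$. By (4) and (5), $\Pr(\mathcal E,\mathcal N^c)\le w_{t+\tau}+2\theta$. Under the ideal law, the reward at time $t+\tau$ is a fresh draw whenever $\mathcal N$ holds. Lemma 5 therefore gives

$$\mathrm E[R_{t+\tau}\mathbf 1_{\mathcal E}]\le e^{(\tau+1)/q}\bar R+R_{\max}\big(w_{t+\tau}+2\theta+S^{-2}\big).$$

Since $(\tau+1)/q\to0$, the assertion follows from (7). ∎

### 3.4 Performance of the layered policy

The *default walk* is the $\epsilon$-greedy version of the policy which always takes action $1$. We need it to find $W_k$ at rate about $|W_k|/S$. Because $W_k$ depends on the environment, we prove a statement which holds for all target sets simultaneously. Let $r=O(\ln\ln S)$ be the least integer with $(3/2)^r\ge q^4$.

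**Proposition 7.** *With high probability, for every starting state and every set $U$, the default walk visits $\Gamma_r(U)$ within $r+\tau+1$ steps with probability at least $|U|S^{-1-o(1)}$.*

**Proof.** For any set $V$, the set $\Gamma_1(V)$ spans at least $2|V|$ edges. On $\mathcal E$, sparsity gives $|\Gamma_1(V)|\ge\frac32|V|$ for sets of polylogarithmic size. Hence $|\Gamma_r(v)|\ge q^4$ for every state $v$.

Call $s$ *open* if the default walk of length $\tau$ from $s$ is self-avoiding with probability at least $1/2$. Averaged over environments, a self-intersection has probability at most $\tau^2/S$. The expected number of states which are not open is thus at most $2\tau^2=o(q^4)$. With high probability, every $\Gamma_r(v)$ therefore contains an open state, which the walk from $v$ reaches within $r$ steps with probability at least $(\epsilon/A)^r=S^{-o(1)}$. It suffices to treat open starting states.

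Apply Lemma 3 with $V=\emptyset$, followed by Markov's inequality and a union bound. With high probability, for all $s$ and $y$, the walk of length $\tau$ from $s$ is self-avoiding and ends at $y$ with probability at most $\lambda$.

Fix $s$ and put $\alpha=1/(4S\tau)$. Define recursively

$$T_i=\big\{y:\Pr\nolimits_s(s_i=y,\ s_j\in T_j\text{ for all }j<i)\ge\alpha\big\},\qquad T(s)=\bigcup_{i=0}^\tau T_i,$$

where probabilities are conditional on the environment. We have $T_0=\{s\}$, and each subsequent stage discards probability at most $S\alpha$. Thus $s_\tau\in T_\tau$ with probability at least $3/4$. If $s$ is open, the walk is also self-avoiding with joint probability at least $1/4$. Consequently $|T(s)|\ge1/(4\lambda)$.

We next show that, with high probability, $\Gamma_1(T(s))$ meets $\Gamma_r(v)$ whenever $|T(s)|\ge1/(4\lambda)$ and $|\Gamma_r(v)|\ge q^4$. Fix $s$ and $v$, and work under the unconditioned prior. First reveal $\Gamma_r(v)$, which exposes entries only at states inside that set. We may assume that it has at least $q^4$ states and does not contain $s$.

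Now compute $T_0,\dots,T_\tau$ in order, revealing the successors of each state when it first enters one of these sets. Stop if a successor lies in $\Gamma_r(v)$. Until then, every revealed successor is fresh. The probability of making at least $1/(4\lambda)$ revelations without stopping is at most

$$\exp\big(-q^4/(4\lambda S)\big)=\exp\big(-q^2/(4e^4)\big)=o(S^{-2}).$$

A union bound over $s$ and $v$ proves the claim.

By the in-degree bound, each state belongs to $\Gamma_r(v)$ for at most $(1+\ln S)^r=S^{o(1)}$ states $v$. For open $s$ it follows that

$$|\Gamma_1(T(s))\cap\Gamma_r(U)|\ge|U|S^{-o(1)}.$$

Each state of $\Gamma_1(T(s))$ receives at least $\alpha\epsilon/A$ expected visits during times $0,\dots,\tau+1$. Summing over the intersection and dividing by $\tau+2$ gives the required hitting probability. ∎

**Theorem 8.** *With high probability, simultaneously for all nonnegative reward tables, the layered policy uses at most $S^x$ cells and bits and has long-run average reward at least*

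$$\rho^*S^{\min(0,\,\bar px-1)-o(1)}.$$

*If $px>1$, its average reward is $(1-o(1))\rho^*$ and $h(C,\hat\pi)=1-o(1)$.*

**Proof.** Assume $\mathcal E$ and the conclusion of Proposition 7. Both depend only on $f$. The size bound was established in Section 2.2.

By (2), $|W_{k-r}|\ge S^{x-o(1)}$, and by construction $\Gamma_r(W_{k-r})\subseteq W_k$. Until it reaches $W_k$, the agent follows the default walk. From $W_k$ it reaches $C$ within $D$ steps with probability at least $(1-\epsilon)^D=S^{-o(1)}$. Repeating attempts of length $r+\tau+1+D$ shows that the greatest expected hitting time of $C$ is

$$H\le S^{1-x+o(1)}.$$

An *excursion* starts on $C$ and ends at the next visit to $C$. Its expected length is at most $1+H$.

For $p>1$ we can improve this bound. An excursion ends immediately unless its first step is exploratory. After its $j$th exploratory step, for $j\le k$, the agent lies in $W_j$. Within the next $D$ steps it either returns to $C$ or takes another exploratory step, and the latter has probability at most $\epsilon D$. Hence

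$$\Pr(\text{the excursion has at least }j\text{ exploratory steps})\le\epsilon(\epsilon D)^{j-1}\qquad(1\le j\le k+1). \tag{8}$$

The expected length is therefore at most

$$1+\sum_{j=1}^k(\epsilon D)^j+\epsilon(\epsilon D)^kH\le1+o(1)+S^{1-px+o(1)}.$$

Let $\psi$ be the stationary distribution, which is unique and supported on $\mathcal G$. Kac's formula states that

$$\sum_{s\in C}\psi(s)\,\mathrm E_s[\text{excursion length}]=1.$$

Thus $\psi(C)\ge S^{\min(0,\bar px-1)-o(1)}$ in all cases, and $\psi(C)=1-o(1)$ when $px>1$.

If $s'$ follows $s$ on $C$, then $\psi(s')\ge(1-\epsilon)\psi(s)$. Every state of $C$ consequently has mass at least $(1-\epsilon)^{|C|-1}\psi(C)/|C|$. By (1), the average reward is at least

$$(1-\epsilon)^{|C|}\,\psi(C)\,(1-o(1))\rho^*.$$

The first factor is $S^{-o(1)}$ for every $p>0$, and is $1-o(1)$ for $p>1$. ∎

The layers were defined using the transition table. We now show that visit frequencies are enough to produce a partition which represents them.

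**Proposition 9.** *Suppose $p>1$ and $\mathcal E$ holds. Let $\psi^*$ be the stationary distribution of the homing policy. Starting from any partition into intervals, apply the PASA splitting rule with exact frequencies: repeatedly halve a non-singleton cell of greatest $\psi^*$-mass. After $o(S^x)$ splits, every state of $W_k$ is a singleton. In particular, $\hat\pi$ is constant on every cell.*

**Proof.** Under $\pi^*$, the expected time to reach $C$ is at most $D/(1-\epsilon)^D\le2D$. Excursions thus have mean length at most $1+2\epsilon D=1+o(1)$. As in the preceding proof, each state of $C$ has mass at least $1/(2|C|)$.

Each state of $W_{j+1}$ is reachable from $W_j$ by at most one arbitrary action and $D$ steps of $\pi^*$. By stationarity, every state of $W_k$ has mass at least

$$b=\frac{(\epsilon/(2A))^k}{2|C|}.$$

An excursion can leave $W_k$ only by taking $k+1$ exploratory steps, and (8) also holds for $\pi^*$. Expressing stationary mass as expected occupation during an excursion gives

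$$\psi^*(W_k^c)\le\epsilon(\epsilon D)^k\cdot2D\le(\epsilon D)^k.$$

Until all states of $W_k$ are singletons, every cell which is split has mass at least $b$. Cells at the same splitting depth are disjoint. At each depth, the number with mass at least $b$ is therefore at most

$$|W_k|+(\epsilon D)^k/b\le3|C|(2AD)^k.$$

Splits occur at no more than $\lceil\log_2S\rceil$ depths. By (1) and the choice of $k$, the total is $o(S^x)$. ∎

### 3.5 Application to some specific examples

We begin with the rewards of Barker and Ras (2017, Section 4.1). Each pair has reward $S$ with probability $\zeta/S$, and zero otherwise, for a fixed $\zeta>0$. We condition on some state of $\mathcal G$ having a rewarded action. This event has probability bounded away from zero, and without it no long-run reward is available.

**Corollary 10.** *For these rewards, let $\rho_X$ be the best long-run average reward of a policy on $X=\lfloor S^x\rfloor$ cells. Then*

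$$\frac{\ln\rho_X}{\ln S}\longrightarrow\min(\bar px,1)\quad\text{in probability}.$$

*Moreover, every agent with $S^x$ bits has $\mathrm E[R_t\mathbf 1_{\mathcal E}]\le S^{\bar px+o(1)}$ for all $t\ge S$.*

**Proof.** The last assertion is Theorem 6 with $\bar R=\zeta$ and $R_{\max}=S$. The conditioning costs only a constant factor.

To bound $\rho_X$ above, load the best policy into memory and draw the initial state from its stationary distribution. Then $\mathrm E[R_t\mid\omega]=\rho_X$. This agent has $S^{x+o(1)}$ bits, so we can apply Theorem 6 with any exponent slightly greater than $x$, followed by Markov's inequality. Also $\rho_X\le S$.

For the lower bound, a rewarded pair in $\mathcal G$ lies on a cycle of length at most $D+1$. Thus $\rho^*\ge S/(D+1)$, and Theorem 8 applies. ∎

For dense rewards, Theorems 6 and 8 immediately give an all-or-nothing threshold.

**Corollary 11.** *Suppose the reward law does not depend on $S$. If $x<1/\bar p$, every agent with $S^x$ bits has expected reward at most $\bar R+o(1)$ at all times $t\ge S$. It is therefore asymptotically no better than acting uniformly at random. If $1/p<x<1$, then with high probability some policy on $S^x$ cells earns $(1-o(1))\rho^*$.*

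The first statement also holds for every constant exploration rate and every $x<1$, since Theorem 6 requires only a lower bound on that rate.

Finally, we return to the budget of Barker and Ras.

**Corollary 12.** *Let $X=S^{1/2+o(1)}$ and fix $\eta>0$. If $p<2$, the maximum of $h(\mathcal I,\pi)$ over all policies $\pi$ on $X$ cells and all sets with $|\mathcal I|\le S^{1-\eta}$ tends to zero in probability. If $p>2$, then with high probability some policy on $X$ cells earns $(1-o(1))\rho^*$ and spends a proportion $1-o(1)$ of its time in $O(\ln S\ln\ln S)$ states.*

**Proof.** For $p<2$, choose $1/2<x<1/\bar p$. Apply the second part of Theorem 6 to the maximising policy and set, starting in stationarity. For $p>2$, apply Theorem 8 with $1/p<x<1/2$. ∎

All three error bounds in Section 3.3 of Barker and Ras (2017) become trivial as $h\to0$. When $p<2$, this happens for every $\epsilon$-greedy policy their cell budget can represent, however the partition is adapted.

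### 3.6 Summary of theoretical results

The table describes the best performance with $S^x$ cells or bits and $\epsilon=(\ln S)^{-p}$.

| Regime | Sparse rewards | Fixed reward law | Proportion of time in a set of $S^{1-\eta}$ states |
|---|---|---|---|
| $p\le1$ | $S^{x+o(1)}$ | At most $\bar R+o(1)$ | $o(1)$ |
| $p>1$, $x<1/p$ | $S^{px+o(1)}$ | At most $\bar R+o(1)$ | $o(1)$ |
| $p>1$, $x>1/p$ | $(1-o(1))\rho^*$ | $(1-o(1))\rho^*$ | $1-o(1)$ |

## 4. Conclusion

In a random deterministic environment with exploration rate $(\ln S)^{-p}$, where $p>1$, the memory threshold for near-optimal control is $S^{1/p+o(1)}$. The square-root budget of Barker and Ras can be reduced polynomially when $p>2$, and no algorithm can make it sufficient when $p<2$. At the level of exponents, a stationary policy on a state aggregation is as effective as any use of the same memory.

These results have two limitations. The $S^{o(1)}$ factors are too large to give numerical predictions at the sizes used in the original experiments. Also, Proposition 9 uses the visit frequencies of the homing policy, and we have not shown that SARSA with PASA finds the layered policy on-line. Whether it does so remains open.

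## References

L. Addario-Berry, B. Balle and G. Perarnau. Diameter and stationary distribution of random $r$-out digraphs. *Electronic Journal of Combinatorics*, 27(3), 2020. arXiv:1504.06840.

Y. Azar, A. Broder, A. Karlin, N. Linial and S. Phillips. Biased random walks. *Combinatorica*, 16, 1996.

E. Barker and C. Ras. Unsupervised basis function adaptation for reinforcement learning. arXiv:1703.07940, 2017.

C. Bordenave, P. Caputo and J. Salez. Random walk on sparse random digraphs. *Probability Theory and Related Fields*, 170, 2018.

A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing*, 11, 1982.

S. Coretti, Y. Dodis, S. Guo and J. Steinberger. Random oracles and non-uniformity. *EUROCRYPT*, 2018.

T. Cover and M. Hellman. The two-armed-bandit problem with time-invariant finite memory. *IEEE Transactions on Information Theory*, 16, 1970.

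T. Dean, L. Kaelbling, J. Kirman and A. Nicholson. Planning under time constraints in stochastic domains. *Artificial Intelligence*, 76, 1995.

I. Dinur. Tight time-space lower bounds for finding multiple collision pairs and their applications. *EUROCRYPT*, 2020.

M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45, 2016.

A. Grusho. Limit distributions of certain characteristics of random automaton graphs. *Mathematical Notes*, 14, 1973.

R. Jensen, M. Veloso and R. Bryant. Fault tolerant planning: toward probabilistic uncertainty models in symbolic non-deterministic planning. *ICAPS*, 2004.

E. Kutay, A. Eryilmaz and N. Shroff. Finite-memory control of POMDPs: fundamental limits and efficient design. arXiv:2611.03414, 2026.

D. Unruh. Random oracles and auxiliary input. *CRYPTO*, 2007.

K. Yamin, N. Deka, M. Swaroop, A. Ting, J. Schneider and B. Wilder. What must generalist agents remember? arXiv:2606.18746, 2026.

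## Appendix A

### A.1 Proof of Lemma 2

Grusho (1973) proved that, with high probability, the largest strongly connected component of this graph has linear size and is reachable from every state. It is therefore the unique closed component. Theorem 1.1 of Addario-Berry, Balle and Perarnau (2020) states that the greatest finite directed distance, divided by $\ln S$, converges in probability to a constant depending on $A$. These results give the first property.

For sparsity, let $1\le n\le S^{(1+x)/2}$ and $j=\lceil n/\ell\rceil$. The probability that some set of $n$ states spans at least $n+j$ edges is at most

$$\binom Sn2^{An}\Big(\frac nS\Big)^{n+j}\le\Big((e2^A)^\ell S^{-(1-x)/2}\Big)^j.$$

Choose $\ell=\lfloor(1-x)\ln S/(4\ln(e2^A))\rfloor$. The bound is then at most $S^{-(1-x)j/4}$. Each $j$ corresponds to at most $\ell$ values of $n$, so the sum over $n$ tends to zero.

Finally, a given state has in-degree at least $m$ with probability at most $\binom{AS}mS^{-m}\le A^m/m!=o(1/S)$. A union bound proves the third property. ∎

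### A.2 Proof of Lemma 5

For each value $v$ of $z$, begin with the event $E=\{z=v\}$. While $\Pr(E)\ge1/(NS^2)$, choose a partial table $g$, maximal under inclusion, such that

$$\Pr(g\subseteq\omega\mid E)\ge e^{|g|/q}\Pr(g\subseteq\omega).$$

One exists because the empty table qualifies. Declare $E\cap\{g\subseteq\omega\}$ a piece and remove it from $E$. The process terminates because there are finitely many environments. The events left over have total probability at most $S^{-2}$.

Since $\Pr(g\subseteq\omega\mid E)\le NS^2\Pr(g\subseteq\omega)$, we have $|g|\le q\ln(NS^2)$.

Let $g'$ be a nonempty partial table on entries not specified by $g$. By maximality, $g\cup g'$ fails the displayed inequality. Dividing by the inequality for $g$, and using independence under the prior, gives

$$\Pr(g'\subseteq\omega\mid E,\ g\subseteq\omega)\le e^{|g'|/q}\Pr(g'\subseteq\omega).$$

Fix the randomness of a procedure which reads at most $n$ entries. Given $g\subseteq\omega$, its possible transcripts correspond to disjoint events $\{g'\subseteq\omega\}$, where $g'$ involves at most $n$ entries outside $g$. Multiply the last inequality by the output on each transcript, sum over transcripts, and average over the randomness. This proves the second property. ∎
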